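\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cl}{\operatorname{clip}}
\newcommand{\cov}{\operatorname{cover}}
\newcommand{\Hb}{\mathcal C^\beta}

\begin{document}
\title{The width threshold for credible balls of Gibbs-posteriors:\\
Honest uncertainty quantification for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
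\maketitle

\begin{abstract}
\noindent
Can the function space credible balls of a fully Bayesian neural network be honest confidence sets? We answer this question for Gibbs-posteriors of ReLU networks with independent Gaussian, uniform or other symmetric log-concave weights, and for $\beta$-H\"older regression functions on $[0,1]^d$ with $\beta<(d+3)/2$. At every fixed depth there is a threshold for the width, of exact order $n^{d/(2\beta+d)}$. Above it, a suitably scaled prior yields credible balls which, after inflation by a constant, cover uniformly over the whole H\"older ball and have minimax diameter without logarithmic factors. The width may be arbitrarily large. Below the threshold the coverage tends to zero. For the deep architectures which are usually recommended for estimation, this remains true after a polynomial inflation. For shallow networks at the threshold we also show that only one order of the prior scale works: a vaguer prior makes the posterior overconfident.
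\end{abstract}

\section{Introduction}

A main reason to put a prior on the weights of a neural network is that the posterior comes with a measure of uncertainty. The simplest one is the ball around the posterior mean which contains most of the functions drawn from the posterior. To read this ball as a confidence set, one has to know that the spread of the posterior is not much smaller than its error. Contraction theorems bound both quantities from above and leave this comparison open.

Bieringer, Kasieczka, Steffen and Trabs (2023) studied the problem for the Gibbs-posterior with a uniform prior and for its mini-batch surrogate. They bound the diameter of the credible ball, and they prove coverage for a different set, whose radius is computed in the parameter space. They describe coverage for neural networks as a longstanding open problem. Their approach is the classical one of undersmoothing: the smoothness $\beta$ is known, and the network has at least
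\[
k_n=n^{d/(2\beta+d)}
\]
parameters. In a linear model with a flat prior this is enough, since every parameter contributes to the spread. We determine what happens for ReLU networks.

\begin{itemize}
\item If the \emph{width} is at least a constant multiple of $k_n$, the output layer has the right scale and $\beta<(d+3)/2$, then the credible ball with a constant inflation is honest and has minimax diameter (Theorem~\ref{thm:cover}). This holds at every fixed depth. All layers are random, and no function is removed from the H\"older ball.
\item If the width $r$ is of smaller order than $k_n$, coverage fails unless the ball is inflated by a factor of order at least $\sqrt{k_n/(r+L\log n)}$, where $L$ is the depth (Theorem~\ref{thm:narrow}). A fully connected deep network therefore needs of order $k_n^2$ parameters for uncertainty quantification, while about $k_n$ suffice for estimation.
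\item For shallow networks with width of order $k_n$, the order of the prior scale is forced. Larger scales fail, and so do smaller ones (Theorem~\ref{thm:scale}).
\end{itemize}

In particular, the credible balls of the deep posterior of Bieringer et al.\ are not honest, and those of their shallow posterior can be honest only if $2\beta+d=3$ (Corollary~\ref{cor:source}). A different bound on the weights repairs the shallow case.

The negative results have one cause. A neuron can be switched off, or made affine on the domain, at a bounded cost in log-prior mass. The posterior uses this freedom, and then it overlooks functions at the minimax distance from zero. For the positive result we have to exclude every such collapse, in all layers. We do so with an anti-concentration inequality for random networks of finite width, which matches a lower bound for the prior mass up to constants.

\paragraph{Related literature.}
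Contraction rates for network posteriors are due to Polson and Ro\v ckov\'a (2018), Tinsi and Dalalyan (2022), Kong and Kim (2024) and Castillo and Egels (2024), among others. Franssen and Szab\'o (2022) prove coverage when only the last layer is Bayesian, using sample splitting and a near-orthogonality condition on the trained features. The closest recent work is Ohn (2026). He constructs adaptive confidence balls under a restriction on the regression function, by adding a complexity term to the radius or a Gaussian perturbation to the network. He shows that the uncorrected balls of his hierarchical prior can be too small by a factor $\sqrt{\log n}$, and he points out that no lower bound on the posterior spread of a deep network is known. Theorem~\ref{thm:cover} gives such a bound, of the exact order. Unlike Ohn's results, it uses the smoothness.

Wide random networks are approximately Gaussian processes (Neal, 1996), and our scale is the one suggested by the theory of rescaled Gaussian priors (Knapik et al., 2011). That theory does not transfer directly, because our width can be much smaller than $n$ and events of prior probability $\e^{-ck_n}$ matter. The conflict between honesty and fast rates on a submodel is classical, see Robins and van der Vaart (2006) and Szab\'o et al.\ (2015). Lower bounds on the radius through ratios of prior masses appear in Castillo (2008), Rousseau and Szab\'o (2020) and Bieringer et al.\ (2023). Inactive neurons in random networks were studied by Lu et al.\ (2020). Nagayasu and Watanabe (2023) and Buzaglo et al.\ (2024) used redundant neurons to explain good generalization.

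\paragraph{Organization.}
Section~\ref{sec:setting} introduces the model. Section~\ref{sec:general} contains two results for arbitrary priors, and Section~\ref{sec:NN} the main theorems on networks. We conclude in Section~\ref{sec:conclusion}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Gibbs-posteriors for neural network regression}\label{sec:setting}

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f(X)+\varepsilon$. The law of $(X,\varepsilon)$ is fixed, and $\P_f$ is the law of the sample. The function $f$ lies in the ball $\Hb$ of radius $C_0$ in the $\beta$-H\"older space on $[0,1]^d$, so that $\|f\|_\infty\le C_0$. The following is assumed throughout.

\begin{assumption}\label{ass:model}
The design $X$ has a Lebesgue density on $[0,1]^d$ with values in $[1/C_X,C_X]$. Given $X$, the noise is symmetric and satisfies $\E[|\varepsilon|^j\mid X]\le\frac{j!}2\sigma^2C_\varepsilon^{j-2}$ for all $j\ge2$.
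\end{assumption}

We write $\|\cdot\|$ for the norm of $L^2(\P^X)$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2=L^2([0,1]^d)$, and $|\cdot|$ is the Euclidean norm. Besides $k_n$ we use the minimax rate $\delta_n=n^{-\beta/(2\beta+d)}$ and the scale $S_n=n^{(3-2\beta)/(4\beta+2d)}$. They are related by
\begin{equation}\label{eq:scales}
n\delta_n^2=k_n,\qquad nS_n^2=k_n^{1+3/d},\qquad S_nk_n^{-3/(2d)}=\delta_n .
\end{equation}

\subsection{Prior and posterior distribution}

Let $\phi(x)=\max\{x,0\}$. A network with $L$ hidden layers of width $r$ is given by
\[
h^{(0)}(x)=x,\qquad h^{(l)}=\phi\big(W^{(l)}h^{(l-1)}+v^{(l)}\big)\in\R^r\quad(1\le l\le L),\qquad
g_\theta=W^{(L+1)}h^{(L)}+v^{(L+1)},
\]
where $\theta$ collects all weights and shifts. We clip the output at a level $C_f\ge C_0+1$ and set $f_\theta=(-C_f)\vee(g_\theta\wedge C_f)$.

\begin{assumption}\label{ass:prior}
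Fix $A>0$ and a symmetric log-concave law $\mu$ on $\R$ with variance one. Under the prior $\Pi$, all entries of $W^{(l)}/s_l$ and $v^{(l)}/t_l$, $l=1,\dots,L+1$, are independent with law $\mu$, for some scales $s_l,t_l\in(0,n^A]$.
\end{assumption}

The \emph{standard scaling with amplitude $S$} is
\[
s_1=t_1=\dots=t_L=1,\qquad s_l=r^{-1/2}\quad(2\le l\le L),\qquad s_{L+1}=Sr^{-1/2},
\]
with arbitrary $t_{L+1}\le n^A$. For $L=1$, by homogeneity of $\phi$, drawing all parameters uniformly from $[-B,B]$ gives the same law of $g_\theta$ as the standard scaling with uniform $\mu$ and
\begin{equation}\label{eq:SB}
S=B^2\sqrt r/3 .
\end{equation}

For $\lambda>0$ and $\rho\in(0,1]$ we consider the posterior
\[
\Pi_n(\d\theta)\propto\prod_{i=1}^n\Big(\e^{-\frac\lambda n(Y_i-f_\theta(X_i))^2}+1-\rho\Big)\,\Pi(\d\theta).
\]
For $\rho=1$ this is the usual Gibbs-posterior. For $\rho<1$ it is the surrogate posterior of the corrected stochastic MALA of Bieringer et al.\ (2023). As in that paper, $\lambda=\kappa n$ with a small constant: we fix any $\kappa\in(0,\kappa_0]$, where $\kappa_0=\kappa_0(C_f,\sigma,C_\varepsilon)$ is determined in Section~\ref{ssec:general}.

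\subsection{Credible sets}

Fix $\alpha\in(0,1)$ and let $\bar f=\int f_\theta\,\Pi_n(\d\theta)$. Define
\[
\widehat C(\tau)=\{g:\|g-\bar f\|\le\tau\},\qquad
\tau_\alpha=\inf\big\{\tau>0:\Pi_n\big(f_\theta\in\widehat C(\tau)\big)>1-\alpha\big\}.
\]
The coverage of the credible ball with inflation factor $\xi\ge1$ is
\[
\cov_n(\xi)=\inf_{f\in\Hb}\P_f\big(f\in\widehat C(\xi\tau_\alpha)\big).
\]
The ball is \emph{honest} if $\liminf_n\cov_n(\xi)\ge1-\alpha$.

Constants may depend on $d,\beta,C_0,C_f,\kappa,\alpha$, on the constants in Assumption~\ref{ass:model}, and on $\mu$ and $A$. They depend on $L$ only where the depth is declared fixed. They never depend on $n$, $r$, $\rho$ or $f$.

\section{Contraction and overconfidence for general priors}\label{sec:general}

In this section $\Pi$ is any prior on functions $f_\theta$ bounded by $C_f$. For a function $f_0$ put
\[
Z_{f_0}(t)=\int\e^{-t\|f_\theta-f_0\|^2}\,\Pi(\d\theta),\qquad
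\Delta(f_0)=\log\frac{Z_{f_0}(\lambda/16)}{Z_{f_0}(3\lambda)} .
\]
One may think of $\Delta(f_0)$ as the dimension of the prior near $f_0$ at the resolution of the data. Clearly $0\le\Delta(f_0)\le-\log Z_{f_0}(3\lambda)$. The next result is a localized PAC-Bayes bound which tolerates random perturbations of the regression function.

\begin{prop}[Contraction under perturbations]\label{prop:post}
Let $\psi_1,\dots,\psi_m$ have disjoint supports and $\|\psi_j\|^2\le1/(32\lambda)$. Suppose that all functions $f_\varsigma=f_0+\sum_j\varsigma_j\psi_j$, $\varsigma\in\{\pm1\}^m$, are bounded by $C_f$, and let $\bar\P=2^{-m}\sum_\varsigma\P_{f_\varsigma}$. For every $x>0$, with $\bar\P$-probability at least $1-3\e^{-x}$,
\begin{gather}
\max\big\{\|\bar f-f_0\|^2,\ \alpha\tau_\alpha^2\big\}\le\int\|f_\theta-f_0\|^2\,\Pi_n(\d\theta)\le\frac{16(\Delta(f_0)+2x)}\lambda,\label{eq:contr}\\
\Pi_n(\mathcal A)\le\frac{\e^{3x/2}\,\Pi(\mathcal A)^{1/2}}{Z_{f_0}(3\lambda)}\qquad\text{simultaneously for all measurable }\mathcal A.\label{eq:ratio}
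\end{gather}
\end{prop}

For $\psi_j=0$ we have $\bar\P=\P_{f_0}$. In general the bounds do not depend on $m$. Thus the posterior stays near $f_0$ even when the total perturbation is large.

\begin{thm}[Overconfidence]\label{thm:over}
Let $\beta>0$. There is a constant $K_0>0$ such that for every prior and every $\xi\ge1$ with $\xi^2\Delta(0)\le K_0k_n$,
\[
\cov_n(\xi)\le3\exp(-K_0k_n/\xi^2).
\]
\end{thm}

The functions which are missed have norm of order $\delta_n$. An argument based on testing would only produce functions of polynomially smaller norm, and it would not give the sharp thresholds below.

\section{Application to Bayesian neural networks}\label{sec:NN}

From now on the prior satisfies Assumption~\ref{ass:prior}.

\subsection{Wide networks}

Our first main result gives coverage and optimal size for one and the same ball.

\begin{thm}[Honest credible balls]\label{thm:cover}
Fix $L\ge1$, $\Gamma\ge1$ and $0<\beta<(d+3)/2$, and use the standard scaling with $S_n/\Gamma\le S\le\Gamma S_n$. There are constants $K_1,K_2\ge1$, which also depend on $L$ and $\Gamma$, such that for sufficiently large $n$, every width $r\ge K_1k_n$ and every $f\in\Hb$, we have with $\P_f$-probability at least $1-3\e^{-k_n}$
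\[
\|\bar f-f\|\le K_2\delta_n\qquad\text{and}\qquad K_2^{-1}\delta_n\le\tau_\alpha\le K_2\delta_n .
\]
In particular, $\cov_n(K_2^2)\ge1-3\e^{-k_n}$, and on the same event the inflated ball has diameter at most $2K_2^3\delta_n$.
\end{thm}

The lower bound on the radius holds for any data-dependent center. There is no upper bound on $r$, so the number of parameters may exceed the sample size by any amount. The range of $\beta$ is the one considered by Bieringer et al.\ (2023) for their credible sets.

\subsection{Narrow networks}

The second main result shows that the condition on the width is necessary. Here the smoothness, the depth and the scales in Assumption~\ref{ass:prior} are unrestricted.

\begin{thm}[Failure below the threshold]\label{thm:narrow}
Let $\beta>0$. There is a constant $K_3>0$ such that for all $L,r\in\mathbb N$ and $\xi\ge1$ with $\xi^2(r+L\log n)\le K_3k_n$,
\[
\cov_n(\xi)\le3\exp(-K_0k_n/\xi^2).
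\]
\end{thm}

For fixed depth and $\beta<(d+3)/2$, Theorems~\ref{thm:cover} and~\ref{thm:narrow} show that \emph{the smallest width which admits honest credible balls with a bounded inflation is of exact order $k_n$.} It is the same for shallow and for deep networks.

\subsection{Choice of the prior scale}

In a linear model a vaguer prior is a conservative choice. For networks it is not.

\begin{thm}[Failure at all other scales]\label{thm:scale}
Let $L=1$ and $\beta>0$, and use the standard scaling. There are constants $\gamma,\Gamma_0>0$ such that for sufficiently large $n$ and all $\Gamma\in[\Gamma_0,n]$ the following holds. If
\[
r\le\Gamma^\gamma k_n\qquad\text{and}\qquad S/S_n\notin(1/\Gamma,\Gamma),
\]
then $\cov_n(\Gamma^{\gamma/3})\le3\exp(-K_0\sqrt{k_n})$.
\end{thm}

For $r$ of order $k_n$, a bounded inflation therefore requires $S\asymp S_n$. An amplitude which is wrong by a power of $n$ requires an inflation by a power of $n$. We can now treat the posteriors from Sections 4.1 and 4.2 of Bieringer et al.\ (2023).

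\begin{cor}[Uniform priors]\label{cor:source}
Let all parameters be independent and uniform on $[-B,B]$.
\begin{enumerate}
\item[(a)] Let $\beta>0$, $L\asymp\log n$, $r\asymp(n/\log^3n)^{d/(4\beta+2d)}$ and $B\asymp n$. Then $\cov_n(n^{d/(8\beta+4d)})\to0$.
\item[(b)] Let $L=1$, $r\asymp k_n$ and $B=1\vee r^{(3-d-2\beta)/(2d)}$. If $2\beta+d\ne3$, then $\cov_n(n^{c})\to0$ for some $c>0$.
\item[(c)] Let $L=1$, $\beta<(d+3)/2$, $r\ge K_1k_n$ and $B^2=3S_n/\sqrt r$. Then the conclusion of Theorem~\ref{thm:cover} holds.
\end{enumerate}
\end{cor}

For $r\asymp k_n$ the bound in (c) is of order $r^{(3-d-2\beta)/(4d)}$, which tends to zero whenever $2\beta+d>3$. The corollary does not contradict Bieringer et al.\ (2023), whose coverage statement concerns the radius computed in the parameter space.

\section{Conclusion}\label{sec:conclusion}

A fully Bayesian ReLU network with independent weights can give honest credible balls of optimal size. What has to exceed the statistical dimension $k_n$ is the width, and not the number of parameters. Posteriors which are nearly optimal for estimation can be overconfident by a power of $n$.

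Some questions remain. The positive result needs known smoothness $\beta<(d+3)/2$ and fixed depth, and its inflation constant is not explicit. It does not cover the faster rates of hierarchical function classes. The failure of vague priors at the threshold is proved only for one hidden layer. All results concern tempered posteriors, and none concerns the convergence of a sampler.

\section{Proofs}\label{sec:proofs}

Section~\ref{ssec:general} proves the results for general priors. All later arguments concern the prior alone. Section~\ref{ssec:small} integrates out the output layer, which already gives Theorem~\ref{thm:narrow}. Theorem~\ref{thm:cover} follows in Section~\ref{ssec:cover} from a lower bound on the prior mass near $f$ (Proposition~\ref{prop:mass}) and an upper bound on the prior mass of smaller balls (Proposition~\ref{prop:anti}). Theorem~\ref{thm:scale} is proved in Section~\ref{ssec:scale} with the tools developed for the second bound. Lemmas stated without proof are proved in Section~\ref{ssec:aux}.

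We write $k=k_n$, and $c,C$ denote positive constants which may change from line to line. The density of $\mu$ is bounded, is bounded below near zero and decays exponentially. Its characteristic function satisfies $|\hat\mu(x)|\le\exp(-c(x^2\wedge1))$. For symmetrization, contraction and Gaussian concentration we refer to Boucheron et al.\ (2013).

\subsection{Proofs for Section~\ref{sec:general}}\label{ssec:general}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Let $\ell(y)=-\log(\e^{-\kappa y^2}+1-\rho)$ and $p(y)=(1+(1-\rho)\e^{\kappa y^2})^{-1}$. Then $\ell'=2\kappa yp$ and $p'=-2\kappa yp(1-p)$, so $\frac12-\frac14\kappa y^2\le p\le1$. Hence
\[
|\ell'(y)|\le2\kappa|y|,\qquad\kappa-\tfrac32\kappa^2y^2\le\ell''(y)\le2\kappa .
\]
For $|a|,|u|\le2C_f$ and $q\in\{2,-1\}$ put $F_q(u)=\exp\big(q\ell(a+\varepsilon)-q\ell(a+\varepsilon-u)\big)$ and $U=|\varepsilon|+4C_f$. We have $|\log F_q|\le8\kappa C_fU$ and $F_q''=(q^2\ell'^2-q\ell'')F_q$, where $\ell'$ and $\ell''$ are evaluated at $a+\varepsilon-u$. Thus
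\[
F_2''\le19\kappa^2U^2\e^{8\kappa C_fU}-2\kappa\e^{-8\kappa C_fU},\qquad
F_{-1}''\le(4\kappa^2U^2+2\kappa)\e^{8\kappa C_fU}.
\]
By Assumption~\ref{ass:model} we can choose $\kappa_0$ such that, for $\kappa\le\kappa_0$, the conditional expectations of these bounds are at most $-\kappa$ and $4\kappa$, and $\frac32\kappa\E[U^2\mid X]\le1$. The function $\mathfrak m(a,X)=\E[\ell'(a+\varepsilon)\mid X]$ is odd in $a$ by symmetry, and its derivative in $a$ lies in $[0,2\kappa]$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E[F_2(u)\mid X]\le1+2u\,\mathfrak m(a,X)-\tfrac12\kappa u^2,\qquad
\E[F_{-1}(u)\mid X]\le1-u\,\mathfrak m(a,X)+2\kappa u^2 .
\end{equation}

Let $u_\theta=f_\theta-f_0$ and $\Lambda_\theta=\prod_i\exp\big(\ell(Y_i-f_0(X_i))-\ell(Y_i-f_\theta(X_i))\big)$, so that $\Pi_n\propto\Lambda_\theta\Pi$. By oddness and disjointness of the supports,
\[
n\E\big[u_\theta(X)\,\mathfrak m\big((f_\varsigma-f_0)(X),X\big)\big]=\sum_j\varsigma_jb_j,\qquad
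b_j=n\E\big[u_\theta(X)\,\mathfrak m(\psi_j(X),X)\big].
\]
The Cauchy--Schwarz inequality on each support yields $\sum_jb_j^2\le4\lambda^2\max_j\|\psi_j\|^2\|u_\theta\|^2\le\lambda\|u_\theta\|^2/8$. The average of $\exp(q\sum_j\varsigma_jb_j)$ over the signs is at most $\exp(q^2\sum_jb_j^2/2)$. With \eqref{eq:taylor}, independence and $1+x\le\e^x$ we obtain
\[
\bar\E\Lambda_\theta^2\le\e^{-\lambda\|u_\theta\|^2/4},\qquad
\bar\E\Lambda_\theta\le\e^{-\lambda\|u_\theta\|^2/8},\qquad
\bar\E\Lambda_\theta^{-1}\le\e^{3\lambda\|u_\theta\|^2}.
\]
By Markov's inequality, with probability at least $1-3\e^{-x}$,
\[
\int\Lambda_\theta^2\,\d\Pi\le\e^x,\quad
\int\Lambda_\theta\e^{\lambda\|u_\theta\|^2/16}\,\d\Pi\le\e^xZ_{f_0}(\lambda/16),\quad
\int\Lambda_\theta^{-1}\e^{-6\lambda\|u_\theta\|^2}\,\d\Pi\le\e^xZ_{f_0}(3\lambda).
\]
The third bound and Cauchy--Schwarz give $\int\Lambda_\theta\,\d\Pi\ge\e^{-x}Z_{f_0}(3\lambda)$. The first bound and Cauchy--Schwarz then give \eqref{eq:ratio}. The second bound and Jensen's inequality give the right inequality in \eqref{eq:contr}. The left one follows from the bias-variance decomposition under $\Pi_n$ and Chebyshev's inequality.
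\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Let $N=\lceil k^{1/d}\rceil$, let $\psi\ne0$ be smooth with support in $(0,1)^d$, and put $\psi_j=c_0N^{-\beta}\psi(N\cdot-j)$ for $j\in\{0,\dots,N-1\}^d$. Since $N^{2\beta+d}\ge n$, a small constant $c_0$ ensures $\|\psi_j\|^2\le1/(32\lambda)$ and $f_\varsigma=\sum_j\varsigma_j\psi_j\in\Hb$. Moreover $\|f_\varsigma\|^2\ge c\delta_n^2$. Apply Proposition~\ref{prop:post} with $f_0=0$ and $x=K_0k/\xi^2$. On its event every $g\in\widehat C(\xi\tau_\alpha)$ satisfies
\[
\|g\|^2\le(1+\xi\alpha^{-1/2})^2\,\frac{48K_0k}{\xi^2\lambda}\le\frac{192K_0}{\alpha\kappa}\,\delta_n^2 .
\]
For small $K_0$ this excludes every $f_\varsigma$. The coverage averaged over $\varsigma$ is therefore at most $3\e^{-x}$.
\end{proof}

\subsection{The output layer and proof of Theorem~\ref{thm:narrow}}\label{ssec:small}

Given the hidden layers, $g_\theta=Ta$, where $a\sim\mu^{\otimes(r+1)}$ and
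\[
T\colon\R^{r+1}\to L^2,\qquad Ta=s_{L+1}\sum_{i=1}^ra_ih_i^{(L)}+t_{L+1}a_{r+1}.
\]
Let $\E_a$ be the expectation over $a$, and let $b_\mu=\int|x|\,\mu(\d x)$.

\begin{lem}\label{lem:logdet}
If $\|f_0\|_\infty\le C_f$ and $u\in\R^{r+1}$ satisfies $|u|_\infty\le b_\mu$, then
\[
-\log\E_a\e^{-3\lambda\|f_\theta-f_0\|^2}\le C\big(n\|Tu-f_0\|_2^2+|u|^2+\log\det(\Id+nT^*T)\big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
With $K_3\le1$ we have $r\le n$. With prior probability $2^{-(d+1)r}$ all entries of $W^{(1)}$ and $v^{(1)}$ are negative. Then $h^{(1)}=0$ on $[0,1]^d$, all later neurons are constant, and $T$ has rank one. Conditionally on this event, the second moments of the preactivations satisfy $m_2=t_2^2$ and $m_{l+1}\le rs_{l+1}^2m_l+t_{l+1}^2$. So $\tr T^*T$ has conditional mean $m_{L+1}\le(2rn^{2A})^L$. Lemma~\ref{lem:logdet} with $u=0$ and Jensen's inequality give
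\[
\Delta(0)\le-\log Z_0(3\lambda)\le(d+1)r\log2+CL\log n .
\]
Now apply Theorem~\ref{thm:over}.
\end{proof}

In Sections~\ref{ssec:mass} to~\ref{ssec:scale}, and in the next lemma, the depth is fixed and the scaling is standard. For $y=(w,b)\in\R^{d+1}$ let $\phi_y(x)=\phi(w\cdot x+b)$. The first layer consists of $\phi_{y_1},\dots,\phi_{y_r}$, where the $y_i$ are independent with law $\mu_1=\mu^{\otimes(d+1)}$. Let $P_N$ be the orthogonal projection in $L^2$ onto the functions which are affine on each of the $N^d$ grid cubes of side $1/N$.

\begin{lem}\label{lem:reg}
For all $N\ge1$ we have $\|\phi_y-P_N\phi_y\|_2^2\le C|y|^2N^{-3}$, and every neuron $h=h_i^{(l)}$ satisfies
\begin{equation}\label{eq:reg}
\E\|h\|_2^2\le C,\qquad\E\|h-P_Nh\|_2^2\le CN^{-3}.
\end{equation}
Under any law of the hidden layers for which the neurons of layer $L$ satisfy \eqref{eq:reg},
\begin{equation}\label{eq:det}
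\E\log\det(\Id+nT^*T)\le C(nS^2)^{d/(d+3)}+C\log n .
\end{equation}
\end{lem}

\subsection{A lower bound for the prior mass}\label{ssec:mass}

In this subsection we work under the hypotheses of Theorem~\ref{thm:cover}.

\begin{prop}\label{prop:mass}
There are constants $C,C_*$ such that $Z_f(3\lambda)\ge\e^{-C_*k}$ for all $r\ge Ck$ and $f\in\Hb$.
\end{prop}

We first represent $f$ by the first layer, and then carry the representation through the other layers. Let $\Omega=\{y:|y|\le1\}$. The following is a form of Plancherel's formula for the Radon transform.

\begin{lem}\label{lem:fourier}
Let $\eta$ be a finite signed measure on $[0,1]^d$ which integrates affine functions to zero, and let $\mathcal I(\eta)=\int_{\R^d}|\hat\eta(\omega)|^2|\omega|^{-d-3}\,\d\omega$. Then
\[
c\,\mathcal I(\eta)\le\int_\Omega\Big(\int\phi_y\,\d\eta\Big)^2\mu_1(\d y)\le\int_{\R^{d+1}}\Big(\int\phi_y\,\d\eta\Big)^2\mu_1(\d y)\le C\,\mathcal I(\eta).
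\]
\end{lem}

For $\chi\in L^2(\Omega,\mu_1)$, extended by zero, put $\mathcal R\chi=\int\chi(y)\phi_y\,\mu_1(\d y)$. For $K>0$ define a Hilbert norm on $L^2$, increasing in $K$, by
\[
\|g\|_{(K)}^2=\min_\chi\Big\{\int\chi^2\,\d\mu_1+K^{1+3/d}\|g-\mathcal R\chi\|_2^2\Big\}.
\]
Integral representations of this kind go back to Bach (2017).

\begin{lem}\label{lem:K}
For $K\ge1$, $y\in\Omega$ and $f\in\Hb$ we have $\|\phi_y\|_{(K)}^2\le CK$ and $\|f\|_{(k)}^2\le CkS_n^2$.
\end{lem}

To avoid the logarithm which usually comes with random features we use a multilevel scheme, in the spirit of Krieg (2019). Importance sampling keeps the coefficients bounded, which matters when $\mu$ has bounded support.

\begin{lem}\label{lem:first}
Let $b\in\{b_\mu S,\infty\}$, $r\ge Ck$ and $f\in\Hb$. There is a law $\varrho$ of $(y_1,\dots,y_r)$ with $\KL(\varrho\mid\mu_1^{\otimes r})\le Ck$ and $\E_\varrho|y_i|^2\le d+2$, equal to $\mu_1^{\otimes r}$ if $b=\infty$, such that with $\varrho$-probability at least $3/4$ some $u\in\R^r$ satisfies
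\[
|u|_\infty\le b,\qquad|u|^2\le CkS_n^2,\qquad\Big\|f-r^{-1/2}\sum_iu_i\phi_{y_i}\Big\|_2\le C\delta_n .
\]
\end{lem}

\begin{proof}
Let $\mathcal N^2=CkS_n^2$ be the bound from Lemma~\ref{lem:K}. Put $k^{(j)}=2^{-j}k$ and define $\bar\jmath$ by $1\le k^{(\bar\jmath)}<2$. For $j=0,\dots,\bar\jmath$ reserve a block of $r_j=\lfloor2^{-j-1}r\rfloor\ge2^{-j-2}r$ neurons. The remaining neurons have law $\mu_1$ and coefficient zero.

Start from $f^{(0)}=f$. Given $f^{(j)}$, let $E_j=\|f^{(j)}\|^2_{(k^{(j)})}$ and let $\chi_j$ be the corresponding minimizer. Call stage $j$ \emph{regular} if $E_j\le32^{-j}\mathcal N^2$. Put $p_j=\sqrt r|\chi_j|/(r_jb)$ if stage $j$ is regular, and $p_j=0$ otherwise. For large $r/k$,
\[
\int p_j^2\,\d\mu_1\le\frac{16\,\mathcal N^2}{8^jrb^2}\le\frac14,\qquad
r_j\int p_j^2\,\d\mu_1\le\frac{4\,\mathcal N^2}{16^jb^2}\le C16^{-j}k .
\]
Hence $q_j=1+p_j-\int p_j\,\d\mu_1$ is a $\mu_1$-density with $q_j\ge p_j\vee\frac12$. Draw block $j$ independently from $q_j\mu_1$ and set
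\[
u_i=\frac{\sqrt r\,\chi_j(y_i)}{r_j\,q_j(y_i)}\quad(i\text{ in block }j),\qquad
f^{(j+1)}=\mathcal R\chi_j-r^{-1/2}\sum_{i\text{ in block }j}u_i\phi_{y_i}.
\]
This defines $\varrho$. Since $\KL(q_j\mu_1\mid\mu_1)\le\int p_j^2\,\d\mu_1$, the chain rule gives the bound on the divergence. The moment bound holds because $q_j\le1$ outside $\Omega$.

Given the earlier blocks, $f^{(j+1)}$ is a centered average of $r_j$ independent terms. By Lemma~\ref{lem:K}, for large $r/k$,
\[
\E[E_{j+1}\mid\text{earlier blocks}]\le\frac1{r_j}\int\frac{\chi_j^2}{q_j}\|\phi_y\|^2_{(k^{(j)})}\,\d\mu_1\le\frac{Ck}rE_j\le\frac{E_j}{320}.
\]
So stage $j\ge1$ is irregular with probability at most $10^{-j}$, and stage $0$ is regular. Also $\E|u|^2\le\sum_j2(r/r_j)\E E_j\le C\mathcal N^2$. With probability at least $1-\frac19-\frac18>\frac34$, all stages $0,\dots,\bar\jmath+1$ are regular and $|u|^2\le C\mathcal N^2$. On this event $|u|_\infty\le b$, because $q_j\ge p_j$. Finally,
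\[
f-r^{-1/2}\sum_iu_i\phi_{y_i}=\sum_{j\le\bar\jmath}\big(f^{(j)}-\mathcal R\chi_j\big)+f^{(\bar\jmath+1)} .
\]
As $1+3/d\le4$, the $j$th term of the sum has squared $L^2$-norm at most $2^{-j}k^{-1-3/d}\mathcal N^2$. The last term has squared norm at most $CE_{\bar\jmath+1}\le Ck^{-5}\mathcal N^2$. By \eqref{eq:scales}, $k^{-1-3/d}\mathcal N^2=C\delta_n^2$.
\end{proof}

Given layer $l<L$, put $H=(r^{-1/2}h^{(l)},1)$. The neurons of layer $l+1$ are independent copies of $\phi(w\cdot H)$ with $w\sim\mu^{\otimes(r+1)}$. There is a constant $p_0>0$ such that, for every bounded linear functional $\mathcal L$ on the continuous functions,
\begin{equation}\label{eq:key}
\P\big(|\mathcal L\phi(w\cdot H)|\ge|\mathcal LH|/4\,\big|\,H\big)\ge p_0 ,
\end{equation}
where $\mathcal LH\in\R^{r+1}$ is defined coordinatewise. Indeed, $|w\cdot\mathcal LH|\ge|\mathcal LH|/2$ has probability at least $2p_0$ by the Paley--Zygmund inequality. Now use $w\cdot\mathcal LH=\mathcal L\phi(w\cdot H)-\mathcal L\phi(-w\cdot H)$ and the symmetry of $w$. We combine \eqref{eq:key} with the small-ball method of Koltchinskii and Mendelson (2015).

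\begin{lem}\label{lem:transfer}
Let $1\le l<L$ and $r\ge Ck$. With prior probability at least $1-1/(4L)$, for every $u\in\R^r$ there is $u'\in\R^r$ with
\[
|u'|_\infty\le\frac{C|u|}{\sqrt r},\qquad
r^{-1/2}\big\|u\cdot h^{(l)}-u'\cdot h^{(l+1)}\big\|_2\le C|u|\,k^{-(d+3)/(2d)} .
\]
\end{lem}

\begin{proof}
Condition on $H$, write $h_i=h_i^{(l+1)}$, and identify $u$ with $(u,0)$. Let $N=\lceil k^{1/d}\rceil$, $K=(d+1)N^d$ and $R=\E[\|h_1-P_Nh_1\|_2^2\mid H]$. Let $V$ be spanned by the first $2K$ eigenfunctions of $\Sigma=\E[h_1\otimes h_1\mid H]$, and let $P_V$ be the projection onto $V$. Since $P_N$ has rank $K$, the eigenvalues of $\Sigma$ beyond the $K$th sum to at most $R$. So on $V^\perp$ the operator $\Sigma$ has trace at most $R$ and norm at most $R/K$.

The sets $\{g:|\langle\eta,g\rangle|\ge t\}$, $\eta\in V$, $t\ge0$, form a class of VC dimension at most $CK$. The expected uniform deviation of their empirical frequencies is at most $C\sqrt{K/r}$ (Vershynin, 2018, Section 8.3). By \eqref{eq:key}, for large $r/k$ we have with probability at least $1-1/(12L)$
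\[
\frac1r\sum_i|\langle\eta,h_i\rangle|\ge\frac{p_0}8|\langle\eta,H\rangle|\qquad\text{for all }\eta\in V .
\]
Consider the compact convex set $\{r^{-1/2}\sum_iu_i'P_Vh_i:|u'|_\infty\le8|u|/(p_0\sqrt r)\}$. By the last display its support function dominates $\eta\mapsto\langle\eta,u\cdot H\rangle$ on $V$. Hence it contains $P_V(u\cdot H)$, and this defines $u'$.

It remains to bound the components in $V^\perp$. By symmetry $u\cdot H=2\E[(u\cdot w)\phi(w\cdot H)\mid H]$, so the component of $u\cdot H$ has norm at most $2|u|\sqrt{R/K}$. The component of $r^{-1/2}\sum_iu_i'h_i$ has norm at most $8|u|G/p_0$, where
\[
G=\sup_{\eta\perp V,\ \|\eta\|_2\le1}\frac1r\sum_i|\langle\eta,h_i\rangle| .
\]
Symmetrization and contraction give $\E[G\mid H]\le\sqrt{R/K}+2\sqrt{R/r}$. Since $\E R\le Ck^{-3/d}$ by \eqref{eq:reg}, Markov's inequality for $R$ and $G$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
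If $L=1$, let the hidden layer have the law $\varrho$ from Lemma~\ref{lem:first} with $b=b_\mu S$. Then \eqref{eq:reg} holds under $\varrho$, by the first claim of Lemma~\ref{lem:reg} and $\E_\varrho|y_i|^2\le d+2$. If $L\ge2$, let $\varrho$ be the prior law of the hidden layers. Apply Lemma~\ref{lem:first} with $b=\infty$ and then Lemma~\ref{lem:transfer} for $l=1,\dots,L-1$. Each step multiplies $|u|$ by at most a constant and, by \eqref{eq:scales}, adds at most $C\delta_n$ to the error. The final coefficients are at most $CS_n\sqrt{k/r}\le b_\mu S$ for large $r/k$.

In both cases we divide the coefficients by $S$ and use \eqref{eq:det} with Markov's inequality. This gives an event $\mathcal E$ with $\varrho(\mathcal E)\ge1/4$ on which some $u\in\R^{r+1}$ satisfies
\[
|u|_\infty\le b_\mu,\qquad n\|Tu-f\|_2^2+|u|^2+\log\det(\Id+nT^*T)\le Ck .
\]
The divergence of $\varrho$ from the prior is at most $Ck$. By data processing, $\varrho(\mathcal E)\log(1/\Pi(\mathcal E))\le Ck+\log2$, so $\Pi(\mathcal E)\ge\e^{-Ck}$. Lemma~\ref{lem:logdet} finishes the proof.
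\end{proof}

\subsection{Anti-concentration of the prior}\label{ssec:anti}

Let $\cl(\theta)$ be the Lebesgue measure of $\{x:|g_\theta(x)|>C_f\}$.

\begin{prop}\label{prop:anti}
There are constants $c_*,N_0>0$ such that for all $S>0$, all integers $N\ge N_0$ with $N^d\le r$, and all $g\in L^2$,
\[
\Pi\big(\|f_\theta-g\|_2\le c_*SN^{-3/2},\ \cl(\theta)\le c_*\big)\le\e^{-c_*N^d}.
\]
\end{prop}

We detect the kinks of the network by second differences. For $N\ge4$ and a shift $z\in[0,1/N)^d$ consider the points $x_p=z+p/N$, $p\in\{0,\dots,N-1\}^d$. With $I=\{p:1\le p_1\le N-2\}$ and the first unit vector $e_1$, put
\[
Dg=\big(g(x_p-e_1/N)-2g(x_p)+g(x_p+e_1/N)\big)_{p\in I}.
\]
For $J\subseteq I$ let $D_Jg$ be the corresponding subvector. Call $J$ \emph{$\nu$-full} if $|I\setminus J|\le\nu N^d$. The first lemma removes the clipping.

\begin{lem}\label{lem:lattice}
For any law $\Pi'$ of $\theta$, $g\in L^2$, $\tau>0$ and $\nu\in(0,1)$,
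\[
\Pi'\big(\|f_\theta-g\|_2\le\tau,\ \cl(\theta)\le\nu/12\big)\le2(\e/\nu)^{\nu N^d}\sup_{z,J,v}\Pi'\big(|D_Jg_\theta-v|\le8\tau N^{d/2}\big),
\]
where the supremum is over all shifts $z$, all $\nu$-full $J$ and all $v\in\R^J$.
\end{lem}

Call $y=(w,b)$ \emph{kinked} if $w\cdot x+b$ takes both signs on $[0,1]^d$. This has $\mu_1$-probability strictly between zero and one. The second lemma says that a kinked neuron is rarely close to a given subspace. It is a probabilistic counterpart of the lower bounds for widths of ridge dictionaries by Siegel and Xu (2024).

\begin{lem}\label{lem:fresh}
Let $\gamma_0=1/((d+4)(4d+1))$ and $1/N\le\nu<1$. For every shift, every $\nu$-full $J$ and every subspace $V\subseteq\R^J$ with $\dim V\le\nu N^d$,
\[
\mu_1\big(y\text{ is kinked},\ \dist(D_J\phi_y,V)^2\le\nu N^{d-3}\big)\le C\nu^{\gamma_0}.
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:anti}]
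Fix $\nu\le1/8$ so small that the bound in Lemma~\ref{lem:fresh} is at most half the probability of a kink, and let $N\ge1/\nu$. Fix a shift and a $\nu$-full $J$, and put $\Phi_y=D_J\phi_y$.

\emph{Step 1: a random functional.} On each lattice line in direction $e_1$, at most two entries of $\Phi_y$ are nonzero, and they are at most $|w_1|/N$. So $\Sigma=\int\Phi_y\Phi_y^\top\,\d\mu_1$ has trace at most $2N^{d-3}$. Let $V$ be spanned by its first $\lfloor\nu N^d\rfloor$ eigenvectors. On $V^\perp$ the norm of $\Sigma$ is at most $2N^{-3}/\nu$. Let $\zeta$ be standard Gaussian on $V^\perp$, independent of $\theta$, and put
\[
F(\zeta)^2=\int\big(N^{3-d}(\zeta\cdot\Phi_y)^2\wedge1\big)\,\mu_1(\d y).
\]
Then $0\le F\le1$, and $F$ is Lipschitz with constant $CN^{-d/2}$. The variance of $\zeta\cdot\Phi_y$ is $\dist(\Phi_y,V)^2$, so Lemma~\ref{lem:fresh} gives $\E F\ge\E F^2\ge c$. By Gaussian concentration, $F(\zeta)\ge c/2$ outside an event of probability $\e^{-c'N^d}$. For such $\zeta$ the functional $\mathcal Lg=\zeta\cdot D_Jg$ satisfies
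\begin{equation}\label{eq:good}
\mu_1\big((\mathcal L\phi_y)^2\ge c_1N^{d-3}\big)\ge2c_1
\end{equation}
for a constant $c_1>0$.

\emph{Step 2: propagation.} Fix $\zeta$ with \eqref{eq:good}. Put $c_{l+1}=(c_l^2/16)\wedge(p_0/2)$, and call layer $l$ \emph{active} if at least $c_lr$ of its neurons satisfy $(\mathcal Lh_i^{(l)})^2\ge c_lN^{d-3}$. By Chernoff's bound, layer $1$ is active with probability at least $1-\e^{-cr}$. If layer $l$ is active, then $|\mathcal LH|^2\ge c_l^2N^{d-3}$. By \eqref{eq:key}, layer $l+1$ is then active with conditional probability at least $1-\e^{-cr}$. Let $t=N^{3/2}/S$. If layer $L$ is active, then $N^d\le r$ implies
\[
\big|\E_a\e^{\mathrm it\mathcal Lg_\theta}\big|\le\prod_{i=1}^r\big|\hat\mu\big(N^{3/2}r^{-1/2}\mathcal Lh_i^{(L)}\big)\big|
\le\exp\Big(-c\,c_Lr\Big(\frac{c_LN^d}r\wedge1\Big)\Big)\le\e^{-c'N^d}.
\]

\emph{Step 3: Fourier inversion.} We argue as in Esseen (1968). Averaging over $\zeta$, Steps 1 and 2 give, for every $v\in\R^J$ and some constant $\bar c>0$,
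\[
\int\e^{-t^2|D_Jg_\theta-v|^2/2}\,\Pi(\d\theta)\le\int\E_\zeta\,\e^{\mathrm it\zeta\cdot(D_Jg_\theta-v)}\,\Pi(\d\theta)\le C\e^{-\bar cN^d}.
\]
Hence $\Pi(|D_Jg_\theta-v|^2\le\bar cS^2N^{d-3})\le C\e^{-\bar cN^d/2}$. Choose $\nu'\le\nu$ with $\nu'\log(\e/\nu')\le\bar c/4$. Lemma~\ref{lem:lattice}, with $\nu'$ and $\tau=\sqrt{\bar c}\,SN^{-3/2}/8$, yields the bound $2C\e^{-\bar cN^d/4}$. This proves the claim for large $N_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}\label{ssec:cover}

Apply Proposition~\ref{prop:post} with $f_0=f$, $\psi_j=0$ and $x=k$, and work on its event. By Proposition~\ref{prop:mass}, $\Delta(f)\le C_*k$. So \eqref{eq:contr} gives the upper bounds for $\|\bar f-f\|$ and $\tau_\alpha$, as well as $\int\|f_\theta-f\|^2\,\d\Pi_n\le C\delta_n^2$. Where the network is clipped we have $|f_\theta-f|\ge1$. Thus $\cl(\theta)\le C_X\|f_\theta-f\|^2$ and
\[
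\Pi_n(\cl(\theta)>c_*)\le C\delta_n^2 .
\]
Let $N=\lceil(2(C_*+3)k/c_*)^{1/d}\rceil$. Since $C_*$ and $c_*$ do not depend on $r$, we have $N^d\le r$ for large $K_1$. Proposition~\ref{prop:anti} and \eqref{eq:ratio} give, simultaneously for all $g\in L^2$,
\[
\Pi_n\big(\|f_\theta-g\|_2\le c_*SN^{-3/2}\big)\le C\delta_n^2+\e^{(C_*+3/2)k-c_*N^d/2}\le C\delta_n^2+\e^{-k}.
\]
This is smaller than $1-\alpha$ for large $n$. By \eqref{eq:scales}, $SN^{-3/2}\ge c\delta_n$. Taking $g=\bar f$ and using the equivalence of the two norms, we obtain $\tau_\alpha\ge c\delta_n$.\qed

\subsection{Proofs of Theorem~\ref{thm:scale} and Corollary~\ref{cor:source}}\label{ssec:scale}

Put $\gamma_1=(1\wedge\beta)/(8(2\beta+d))$ and $\gamma=\gamma_0\gamma_1/5$. We show
\begin{equation}\label{eq:Delta}
\Delta(0)\le Ck\Gamma^{-\gamma}\log\Gamma+C\log n
\end{equation}
with a constant independent of $\Gamma$. For $\xi=\Gamma^{\gamma/3}$ and $\Gamma\le n$ we have $\xi^2\le\sqrt k$. So \eqref{eq:Delta} gives $\xi^2\Delta(0)\le K_0k$ for large $\Gamma_0$ and $n$, and Theorem~\ref{thm:over} applies.

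If $S\le S_n/\Gamma$, then Lemma~\ref{lem:logdet} with $u=0$, Jensen's inequality and \eqref{eq:det} yield
$-\log Z_0(3\lambda)\le Ck\Gamma^{-2d/(d+3)}+C\log n$, which implies \eqref{eq:Delta}.

Now let $S\ge\Gamma S_n$. Let $M$ be the number of kinked neurons, and let $p\in(0,1)$ be the probability that a neuron is not kinked. On $\{M=0\}$ all neurons are affine, so $T$ has rank at most $d+1$. The conditional mean of $\tr T^*T$ is polynomial in $n$. Lemma~\ref{lem:logdet} and Jensen's inequality give
\begin{equation}\label{eq:Zlow}
Z_0(3\lambda)\ge p^rn^{-C}.
\end{equation}
Put $j_0=k\Gamma^{-\gamma}$ and $\tau^2=16r\log(1/p)/\lambda$. Then
\begin{equation}\label{eq:Zup}
Z_0(\lambda/16)\le p^r+\Pi(M\le j_0)+\sum_{j_0<j\le r}\Pi(M=j)\,\Pi\big(\|f_\theta\|\le\tau\mid M=j\big).
\end{equation}
Since $r\le\Gamma^{2\gamma}j_0$, the usual bounds on binomial coefficients give
\begin{equation}\label{eq:binom}
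\Pi(M\le j_0)\le p^r(\e\Gamma^{2\gamma}/p)^{j_0},\qquad\Pi(M=j)\le p^r(\e\Gamma^{2\gamma}/p)^j\quad(j>j_0).
\end{equation}

Fix $j\in(j_0,r]$, and put $\nu=\Gamma^{-\gamma_1}$ and $N=\lceil(j/\nu)^{1/d}\rceil$. Then $j\le\nu N^d\le2^dj$ and $1/N\le k^{-1/d}\le\nu$. If $\|f_\theta\|\le\tau$, then for large $n$
\[
\cl(\theta)\le C_X\tau^2\le Cn^{\gamma}\delta_n^2\le\nu^2/12 .
\]
Lemma~\ref{lem:lattice}, with $\nu^2$ in place of $\nu$, therefore gives
\begin{equation}\label{eq:red}
\Pi\big(\|f_\theta\|\le\tau\mid M=j\big)\le C^j\sup_{z,J,v}\Pi\big(|D_Jg_\theta-v|\le C\tau N^{d/2}\mid M=j\big),
\end{equation}
where every $J$ is in particular $\nu$-full.

By exchangeability we may condition on the first $j$ neurons being the kinked ones. They remain independent. Call $i\le j$ \emph{new} if the squared distance from $D_J\phi_{y_i}$ to the span of its predecessors exceeds $\nu N^{d-3}$. By Lemma~\ref{lem:fresh}, given the predecessors, $i$ fails to be new with probability at most $C\nu^{\gamma_0}=C\Gamma^{-5\gamma}$. Hence there are $j'=\lceil j/2\rceil$ new indices, except on an event of probability at most $2^j(C\Gamma^{-5\gamma})^{j/2}$.

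The Gram determinant of $j'$ new vectors is at least $(\nu N^{d-3})^{j'}$. Condition on everything except their output weights, whose joint density is at most $C^{j'}$. The unit ball of $\R^{j'}$ has volume at most $(C/j')^{j'/2}$. So the event on the right of \eqref{eq:red} has conditional probability at most
\[
\Big(\frac{C\tau^2rN^3}{j\nu S^2}\Big)^{j'/2}
\le\Big(\frac{Cr^2j^{3/d}}{j\,\nu^{1+3/d}\,\Gamma^2k^{1+3/d}}\Big)^{j'/2}
\le\big(C\Gamma^{6\gamma+4\gamma_1-2}\big)^{j'/2}\le(C/\Gamma)^{j/4}.
\]
Altogether $\Pi(\|f_\theta\|\le\tau\mid M=j)\le(C\Gamma^{-5\gamma/2})^j$. By \eqref{eq:binom}, the sum in \eqref{eq:Zup} is at most $p^r\sum_{j\ge1}(C\Gamma^{-\gamma/2})^j\le p^r$ for large $\Gamma_0$. Dividing \eqref{eq:Zup} by \eqref{eq:Zlow} gives \eqref{eq:Delta}. This proves Theorem~\ref{thm:scale}.

Part (a) of Corollary~\ref{cor:source} follows from Theorem~\ref{thm:narrow}, since $\xi^2=\sqrt k$ and $r+L\log n=o(\sqrt k)$. In part (b), \eqref{eq:SB} gives $S/S_n\asymp k^{|2\beta+d-3|/(2d)}$, and Theorem~\ref{thm:scale} applies with $\Gamma$ a small power of $n$. In part (c), \eqref{eq:SB} gives $S=S_n$.\qed

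\subsection{Proofs of the auxiliary results}\label{ssec:aux}

\subsubsection{Proof of Lemma~\ref{lem:logdet}}

Clipping does not increase the distance to $f_0$, so $\|f_\theta-f_0\|^2\le2C_X\|T(a-u)\|_2^2+2C_X\|Tu-f_0\|_2^2$. Put $G=12C_X\lambda T^*T$ and $\Psi(v)=\E_a\exp(-|G^{1/2}(a-v)|^2/2)$. Since $\log(1+Cx)\le(C\vee1)\log(1+x)$, it suffices to show
\begin{equation}\label{eq:Psi}
-\log\Psi(u)\le|u|^2/b_\mu^2+\tfrac32\log\det(\Id+G).
\end{equation}
Let $U$ have the product law $\varrho$ with $\mu$-densities $1+u_i\operatorname{sgn}(\cdot)/b_\mu$. Then $\E U=u$, $\operatorname{Cov}U\preceq\Id$ and $\KL(\varrho\mid\mu^{\otimes(r+1)})\le|u|^2/b_\mu^2$. As a convolution of log-concave functions, $\Psi$ is log-concave (Pr\'ekopa, 1973). Thus $-\log\Psi(u)\le-\E\log\Psi(U)$.

Let $O=G^{1/2}U+\zeta$ with an independent standard Gaussian $\zeta$, and let $U'$ be a conditionally independent copy of $U$ given $O$. Apply the variational formula for $-\log\Psi(U)$ with the law of $U'$ given $U$, and take expectations. With $\mathrm I$ denoting mutual information, we obtain
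\[
-\E\log\Psi(U)\le\tfrac12\E|G^{1/2}(U'-U)|^2+\mathrm I(U;U')+\KL(\varrho\mid\mu^{\otimes(r+1)}).
\]
Let $\lambda_j$ be the eigenvalues of $G$. In its eigenbasis, the $j$th coordinate of $G^{1/2}U$ has variance at most $\lambda_j$. Data processing and the maximum entropy property of the Gaussian law give $\mathrm I(U;U')\le \mathrm I(U;O)\le\frac12\sum_j\log(1+\lambda_j)$. The first term is the minimal mean squared error for estimating $G^{1/2}U$ from $O$. Coordinatewise linear estimation bounds it by $\sum_j\lambda_j/(1+\lambda_j)\le\sum_j\log(1+\lambda_j)$. This proves \eqref{eq:Psi}.\qed

\subsubsection{Proof of Lemma~\ref{lem:reg}}

A hyperplane meets at most $CN^{d-1}$ grid cubes. On these cubes $|\phi_y|\le C|y|/N$, and on the others $\phi_y$ is affine. This proves the first claim.

Write $h=\phi(z)$ for a neuron of layer $l$. Since $\phi$ is $1$-Lipschitz and $\mu$ is centered with a finite fourth moment, induction over $l$ gives $\E z(x)^2\le C$ and $\E|z(x)-z(x')|^4\le C|x-x'|^4$. Put $\tilde z=P_Nz$. Then $\E\|z-\tilde z\|_2^2$ is zero for $l=1$, and for $l\ge2$ it equals $\E\|h_1^{(l-1)}-P_Nh_1^{(l-1)}\|_2^2$. By induction it is at most $CN^{-3}$, and so is $\E\|\phi(z)-\phi(\tilde z)\|_2^2$.

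Consider a grid cube $Q$ with center $x_Q$, and let $o=\sup_Q|\tilde z-\tilde z(x_Q)|$. Since $o\le CN^d\int_Q|z-z(x_Q)|$, we have $\E o^3\le CN^{-3}$. The shift of the neuron does not affect $o$ and enters $\tilde z(x_Q)$ additively. So, given all other parameters, $|\tilde z(x_Q)|\le o$ has probability at most $Co$. On this event $|\phi(\tilde z)|\le2o$ on $Q$, and otherwise $\phi(\tilde z)$ is affine on $Q$. Summing over the cubes gives $\E\|\phi(\tilde z)-P_N\phi(\tilde z)\|_2^2\le CN^{-3}$, and \eqref{eq:reg} follows.

By \eqref{eq:reg}, the eigenvalues of $\Sigma=r^{-1}\sum_i\E[h_i^{(L)}\otimes h_i^{(L)}]$ have a bounded sum and satisfy $\sum_{j>(d+1)N^d}\lambda_j\le CN^{-3}$. Hence $\lambda_j\le Cj^{-1-3/d}$. We have $TT^*=S^2r^{-1}\sum_ih_i^{(L)}\otimes h_i^{(L)}+t_{L+1}^2\,1\otimes1$. The map $G\mapsto\log\det(\Id+G)$ is concave and subadditive on positive trace class operators. So the left side of \eqref{eq:det} is at most
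\[
\int_0^\infty\log\big(1+CnS^2x^{-1-3/d}\big)\,\d x+\log(1+nt_{L+1}^2)\le C(nS^2)^{d/(d+3)}+C\log n .\tag*{\qed}
\]

\subsubsection{Proof of Lemma~\ref{lem:fourier}}

For a unit vector $w$, the function $U_w(b)=\int\phi(w\cdot x+b)\,\eta(\d x)$ is continuous and vanishes for $|b|\ge\sqrt d$. Its second derivative is the image of $\eta$ under $x\mapsto-w\cdot x$. Plancherel's formula and polar coordinates give
\[
\int_{|w|=1}\int_\R U_w(b)^2\,\d b\,\d w=\frac1{2\pi}\int_{|w|=1}\int_\R\frac{|\hat\eta(tw)|^2}{t^4}\,\d t\,\d w=\frac{\mathcal I(\eta)}\pi .
\]
For general $w\neq0$, homogeneity gives $\int(\int\phi_{(w,b)}\,\d\eta)^2\,\d b=|w|^3\int U_{w/|w|}(b)^2\,\d b$, and only $|b|\le\sqrt d|w|$ contributes on the left. The density of $\mu_1$ is at most $C\e^{-c|w|}$ and is bounded below near the origin. Integrating over $w$ in polar coordinates yields both bounds.\qed

\subsubsection{Proof of Lemma~\ref{lem:K}}

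Let $s=(d+3)/2$, and let $g$ belong to the Sobolev space $H^s(\R^d)$. If $\eta\in L^2$ is orthogonal to the affine functions, Parseval's identity and Lemma~\ref{lem:fourier} give
\[
|\langle\eta,g\rangle|\le C\|g\|_{H^s}\mathcal I(\eta)^{1/2}\le C\|g\|_{H^s}\|\mathcal R^*\eta\|_{L^2(\Omega,\mu_1)} .
\]
By the Riesz representation theorem there is $\chi$ of norm at most $C\|g\|_{H^s}$ such that $g-\mathcal R\chi$ is orthogonal to all such $\eta$. So $g-\mathcal R\chi$ is affine on the cube, with norm at most $C\|g\|_{H^s}$. By symmetry, $\mathcal R$ maps $y\mapsto u\cdot y$ to a fixed positive multiple of $x\mapsto u\cdot(x,1)$. Therefore $g=\mathcal R\chi'$ on the cube for some $\chi'$ of norm at most $C\|g\|_{H^s}$.

Now let $g$ lie in a bounded subset of the Besov space $B^t_{2,\infty}(\R^d)$ with $0<t<s$. Truncating its Fourier transform at radius $K^{1/d}$ gives a function $g_1$ with $\|g_1\|_{H^s}\le CK^{(s-t)/d}$ and $\|g-g_1\|_2\le CK^{-t/d}$. Hence
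\[
\|g\|_{(K)}^2\le CK^{(d+3-2t)/d}.
\]
Every $f\in\Hb$ has a compactly supported H\"older extension, and these extensions are bounded in $B^\beta_{2,\infty}$. This gives the second claim, because $k^{(d+3-2\beta)/d}=kS_n^2$. For the first claim, note that a second difference of $\phi_y$, $y\in\Omega$, with step $v$ is at most $|v|$ and vanishes outside a slab of width $2|v|$. After multiplication of $\phi_y$ by a smooth cutoff equal to one on the cube, its second differences thus have $L^2(\R^d)$-norm at most $C|v|^{3/2}$. This is the difference characterization of a bounded set in $B^{3/2}_{2,\infty}$ (Triebel, 1983), and we take $t=3/2$.\qed

\subsubsection{Proof of Lemma~\ref{lem:lattice}}

Fix $\theta$ in the event on the left and let $z$ be uniform. Then $\sum_p(f_\theta-g)(x_p)^2$ has mean at most $\tau^2N^d$, and the number of clipped points $x_p$ has mean at most $\nu N^d/12$. With probability at least $1/2$, neither exceeds four times its bound. In that case the set $J$ of those $p\in I$ whose three points are unclipped is $\nu$-full, and $|D_Jg_\theta-D_Jg|\le4\cdot2\tau N^{d/2}$. There are at most $(\e/\nu)^{\nu N^d}$ sets which are $\nu$-full. Fubini's theorem and a union bound give the claim.\qed

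\subsubsection{Proof of Lemma~\ref{lem:fresh}}

We may assume that $\nu$ is smaller than a constant. Put $s=\nu^{\gamma_0}$, so that $Ns^4\ge12$. With $U=V\oplus\R^{I\setminus J}$ and the projection $P_U$ onto it, we have $\dim U\le2\nu N^d$ and
\begin{equation}\label{eq:pyth}
\dist(D_J\phi_y,V)^2=|D\phi_y|^2-|P_UD\phi_y|^2 .
\end{equation}

\emph{The first term.} Outside a set of probability $Cs$, a kinked $y=(w,b)$ satisfies $|w|_1\le1/s$ and $|w_1|\ge s$, and $w\cdot x+b$ has maximum at least $s$ and minimum at most $-s$ on the cube. Then $w\cdot x+b$ has a zero $x^*\in[s^2/2,1-s^2/2]^d$. At least $(Ns^4/4)^{d-1}$ lattice lines in direction $e_1$ have all their other coordinates within $s^4/4$ of those of $x^*$. On each of them, $w\cdot x+b$ vanishes at a point whose first coordinate lies in $[s^2/4,1-s^2/4]\subseteq[3/N,1-3/N]$. The nearest lattice point on the line has its index in $I$, and the second difference there is at least $|w_1|/(2N)$. Hence
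\[
|D\phi_y|^2\ge c_0s^{4d}N^{d-3}
\]
for a constant $c_0>0$.

\emph{The second term.} Let $v_\omega=-4\sin^2(\omega_1/(2N))\,(\e^{\mathrm i\omega\cdot x_p})_{p\in I}$. For $\eta\in\R^I$, the measure $g\mapsto\eta\cdot Dg$ annihilates affine functions, and its Fourier transform has modulus $|\eta\cdot v_\omega|$. Summing Lemma~\ref{lem:fourier} over an orthonormal basis of $U$, we get
\[
\int|P_UD\phi_y|^2\,\d\mu_1\le C\int|P_Uv_\omega|^2|\omega|^{-d-3}\,\d\omega .
\]
Let $t=\nu^{1/(d+4)}$. Since $|v_\omega|^2\le N^{d-4}|\omega|^4$, the region $|\omega|\le tN$ contributes at most $CtN^{d-3}$. For a unit vector $\eta$, Parseval's identity bounds the integral of $|\eta\cdot v_\omega|^2$ over each translate of $[-\pi N,\pi N]^d$ by $16(2\pi N)^d$. Tiling $\R^d$ with these cubes shows that $|\omega|>tN$ contributes at most $C(\dim U)N^d(tN)^{-d-3}\le CtN^{d-3}$.

Since $t=s^{4d+1}$, Markov's inequality gives $|P_UD\phi_y|^2\le\frac12c_0s^{4d}N^{d-3}$ outside a set of probability $Cs$. For small $\nu$ we have $\frac12c_0s^{4d}>\nu$, and the lemma follows from \eqref{eq:pyth}.\qed

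\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18(19), 1--53.

Bieringer, S., Kasieczka, G., Steffen, M.~F., \& Trabs, M. (2023). The surrogate Gibbs-posterior of a corrected stochastic MALA: Towards uncertainty quantification for neural networks. arXiv:2310.09335.

Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Buzaglo, G., Harel, I., Nacson, M.~S., Brutzkus, A., Srebro, N., \& Soudry, D. (2024). How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. arXiv:2402.06323.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.}, 2, 1281--1299.

Castillo, I. \& Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.

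Esseen, C.~G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 290--308.

Franssen, S. \& Szab\'o, B. (2022). Uncertainty quantification for nonparametric regression using empirical Bayesian neural networks. arXiv:2204.12735.

Knapik, B.~T., van der Vaart, A.~W., \& van Zanten, J.~H. (2011). Bayesian inverse problems with Gaussian priors. \emph{Ann. Statist.}, 39(5), 2626--2657.

Koltchinskii, V. \& Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23), 12991--13008.

Kong, I. \& Kim, Y. (2024). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv:2403.14225.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.}, 49, 385--403.

Lu, L., Shin, Y., Su, Y., \& Karniadakis, G.~E. (2020). Dying ReLU and initialization: Theory and numerical examples. \emph{Commun. Comput. Phys.}, 28(5), 1671--1706.

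Nagayasu, S. \& Watanabe, S. (2023). Bayesian free energy of deep ReLU neural network in overparametrized cases. arXiv:2303.15739.

Neal, R.~M. (1996). \emph{Bayesian Learning for Neural Networks}. Springer.

Ohn, I. (2026). Adaptive deep credible sets. arXiv:2612.34116.

Polson, N.~G. \& Ro\v ckov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{Adv. Neural Inf. Process. Syst.}, 31.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 335--343.

Robins, J. \& van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34(1), 229--253.

Rousseau, J. \& Szab\'o, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. \emph{Ann. Statist.}, 48(4), 2155--2179.

Siegel, J.~W. \& Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 481--537.

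Szab\'o, B., van der Vaart, A.~W., \& van Zanten, J.~H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.}, 43(4), 1391--1428.

Tinsi, L. \& Dalalyan, A. (2022). Risk bounds for aggregated shallow neural networks using Gaussian priors. \emph{Proc. Mach. Learn. Res.}, 178, 227--253.

Triebel, H. (1983). \emph{Theory of Function Spaces}. Birkh\"auser.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup
\end{document}
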